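# Disputed vertices and the smoothed complexity of the K-spatial-medians

Claude

*Autonomous unpublished manuscript*

**Abstract**
Cooper's location-allocation method for the multisource Weber problem, also known as the K-spatial-medians method, is shown to have polynomial smoothed complexity. After a Gaussian perturbation of the data, the number of iterations is with high probability polynomial in the number of points, the dimension, and the inverse size of the perturbation. The bound holds simultaneously for all numbers of clusters and all starting points. The weights are not perturbed, and may be equal.

**Keywords:** multisource Weber problem, spatial median, location-allocation, clustering, smoothed analysis

**Mathematics subject classification:** 90B85, 90C26, 68Q87

## 1 Introduction

The subject of this paper is the running time of the standard method for the multisource Weber problem

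$$\min_{p_1,\dots,p_s\in\mathbb R^m}\ \sum_{i=1}^n w_i\min_{j=1,\dots,s}\|a_i-p_j\|, \tag{1}$$

with given vertices $a_i\in\mathbb R^m$ and weights $w_i>0$. The method, due to Cooper [6], alternately assigns each vertex to its closest prototype $p_j$, and moves each prototype to the spatial median of its cluster. It is a basic tool of location analysis [4, 5], and the robust counterpart of K-means in clustering.

The points at which such methods stop are well understood [11]. For (1), Valkonen and Kärkkäinen [13] characterise the local minimisers, and analyse a variant with single Weiszfeld steps. They find that for complete data the only obstacle to convergence is formed by *disputed* vertices, which have more than one closest prototype. The question remains how long such disputes can last. Counting Voronoi partitions [7] bounds the number of iterations of Cooper's method by $n^{O(sm)}$, which does not explain its observed speed.

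For K-means, the corresponding gap has been closed by smoothed analysis [12]. That method can take exponentially many iterations [14]. Following the partial results of [2, 8], however, Arthur, Manthey and Röglin [1] obtained a polynomial bound for randomly perturbed data. Weaker bounds are known for Bregman divergences [9], where the prototypes are still means. We are not aware of any earlier smoothed bound for spatial medians. Theorem 1 below provides a polynomial one.

The proofs for K-means rest on the linearity of the mean. If a mean hardly moves while its cluster changes in size, then its position can be read off from the exchanged points. A spatial median, in contrast, may sit at a vertex and not move at all. With equal weights, it is also unaffected by gaining two vertices on opposite sides of it, wherever between them it lies. Such clusters can be linked into long chains with as many unknowns as equations. A union bound over the exchanges of a single iteration therefore fails.

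From [1] we retain the idea of describing only the points that change cluster. From [2, 8] we retain the idea of treating separately the clusters with only two states. The rest of the argument is different. In a long run, there is a long stretch during which the prototypes hardly move. We show that by multiplying a period by a constant, we can halve the number of vertices whose assignment in this stretch does not eventually have that period. After logarithmically many halvings the whole assignment is periodic, which contradicts descent.

The paper has the following structure. Section 2 contains the main theorem and the basic probabilistic estimates. In Section 3 we find the stretch of nearly stationary prototypes, and in Section 4 we determine which patterns of disputed vertices can occur in it. The periodicity argument is given in Section 5, and final remarks in Section 6. Appendix A is devoted to clusters with many disputed vertices, and Appendix B to an exceptional case in the plane.

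## 2 The method and the perturbation model

For a non-empty index set $C$, we write $f_C(p)\triangleq\sum_{i\in C}w_i\|a_i-p\|$, and denote its minimiser by $\operatorname{med}C$. When no three vertices are collinear, the minimiser is unique, unless $C$ consists of two vertices of equal weight. In that case we take their midpoint.

**Algorithm 1** (Cooper's method)**.**

1. Choose $p_1^0,\dots,p_s^0\in\mathbb R^m$, and set $t=1$.
2. Let $x_t(i)$ be the least $j$ minimising $\|a_i-p_j^{t-1}\|$, and set $C_j^t\triangleq\{i\mid x_t(i)=j\}$. Discard the prototypes with empty clusters.
3. Set $p_j^t\triangleq\operatorname{med}C_j^t$.
4. Stop if $t>1$ and $x_t=x_{t-1}$. Otherwise increase $t$ and return to Step 2.

**Theorem 1.** *There is an absolute constant $\nu$ with the following property. Let $m,n\ge2$ and $\sigma,w,\alpha\in(0,1]$. Fix points $\hat a_i\in[0,1]^m$ and weights $w_i\in[w,1]$, and let $a_i=\hat a_i+\sigma g_i$ for independent standard Gaussian vectors $g_i$. Then, with probability at least $1-\alpha$, Algorithm 1 stops within*

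$$\left(\frac{nm}{\sigma w\alpha}\right)^{\nu}$$

*iterations, for every $s$ and every choice of the initial prototypes.*

This is polynomial smoothed complexity in the high-probability sense of [3]. The initial prototypes may be chosen after the perturbation has been seen.

### 2.1 Constants and general position

We set

$$M\triangleq\frac{nm}{\sigma w\alpha},\quad R\triangleq M^7,\quad L\triangleq10^8,\quad \eta\triangleq M^{-\kappa_0},\quad \tau\triangleq M^{-\kappa},\quad\delta\triangleq\tau^4.$$

Here $\kappa_0$ is a large absolute constant, and $\kappa$ is a much larger one, chosen last. We write $x\lesssim y$ for $x\le M^{O(1)}y$, and $x\approx y$ for $\|x-y\|\lesssim\delta$. The implied constants never depend on $\kappa$.

An event is *negligible* if its probability is at most $M^{-10}$. We will exclude fewer than a hundred such events, so that their total probability is below $\alpha$.

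A Gaussian vector $b$ with covariance $\sigma^2I$ satisfies

$$\mathbb P\big(\operatorname{dist}(b,F)\le t\big)\le(t/\sigma)^k\quad\text{for every flat $F$ of codimension $k$}. \tag{2}$$

**Lemma 1.** *Outside a negligible event, the following hold.*

i) *All the vertices lie in the ball $B(0,R)$.*

ii) *For $1\le k\le\max\{2,m/2\}$ and distinct $i_0,\dots,i_k$, the matrix with columns $a_{i_l}-a_{i_0}$ $(l=1,\dots,k)$ has no singular value below $\eta$. In particular, no three vertices lie within $\eta/4$ of a line.*

iii) *No $2m$ vertices lie within $\eta$ of a hyperplane.*

iv) *The medians of two disjoint sets, each of at most $2m$ vertices, are at least $\eta$ apart. No vertex is equidistant from the medians of two disjoint sets of any size.*

v) *The midpoint of a pair of vertices is at distance at least $\eta$ from the line through any other pair. If $m=2$, the lines through two different pairs make an angle of at least $\eta$.*

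*Proof.* Claim (i) follows from Markov's inequality. If (ii) fails, one of the vertices is within $\sqrt m\,\eta$ of the affine hull of the others, which has codimension at least $m/2$. We apply (2), and sum over the $n^{O(m)}$ choices.

For (iii), we round the hyperplane to one of $(O(R)/\eta)^m$ possibilities. For each of these, and each of at most $n^{2m}$ sets of vertices, the probability is $O(\eta/\sigma)^{2m}$.

For (iv), condition on the vertices outside $C$, and on the differences between those in $C$. Then $\operatorname{med}C$ is a fixed translate of the centroid, and hence Gaussian with covariance $\sigma^2I/|C|$. The first assertion follows from (2) by summing over at most $n^{4m}$ pairs of sets. The second holds almost surely, since one of the two sets omits the vertex in question.

If (v) fails, a vertex belonging to the first pair only is within $2R\eta$ of a line determined by the other vertices, and (2) applies again. □

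All events below are tacitly intersected with the event of Lemma 1.

### 2.2 Descriptions

**Lemma 2.** *Let $b$ be Gaussian with covariance $\sigma^2I$, let $t\in(0,1]$, and consider only outcomes with $\|b\|\le R$.*

i) *If $\|y\|\lesssim1$ and $\|v\|\gtrsim1$, then for any reals $\rho,\beta$, the probability of $\big|\rho\|b-y\|-v^Tb-\beta\big|\le t$ is $\lesssim t^{1/4}$.*

ii) *Let $0\le k\le m$, and let the matrix with columns $y_l-y_0$ $(l=1,\dots,k)$ have all its singular values $\gtrsim1$. The probability that $\|b-y_l\|^2$ is within $t$ of a prescribed value for all $l=0,\dots,k$, is at most $(M^{O(1)}t)^k$. If $k\le m-2$, it is at most $(M^{O(1)}t)^{k+1}$.*

*Proof.* In (i), if $|\rho|\le t^{1/2}$, then $b$ lies in a slab of width $\lesssim t^{1/2}$. Otherwise, on each line orthogonal to $v$, the monic quadratic $\|b-y\|^2$ is prescribed up to $\lesssim t^{1/2}$. This leaves a set of length $\lesssim t^{1/4}$ on the line.

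In (ii), the differences of the squared distances prescribe the projection of $b$ onto the affine hull of the $y_l$ up to $\lesssim t$. This gives the first bound. Given the projection, the squared distance to the hull is prescribed up to $t$. If we condition on all but two of the remaining coordinates, these two lie in an annulus or disc of area $O(t)$. □

The events that we exclude assert the existence of some structure in the data. We write down a *description* of the structure, consisting of indices, signs, and real parameters rounded to accuracy $\delta$. An index has at most $M$ possible values, a distance has $\lesssim1/\delta$, and a point of $B(0,R)$ has $(M^{O(1)}/\delta)^m$.

For a fixed description, we expose the vertices in an order determined by it. Some of them are then confined to sets that depend only on the description and on the vertices exposed earlier. We multiply uniform bounds on the Gaussian measures of these sets, sum over the descriptions, and call the result the *total*. Suppose that the total for structures of size $E$ is at most $(M^{O(1)}\delta^\beta)^E$, for an absolute constant $\beta>0$. Summation over $E\ge1$ then shows the event to be negligible for large $\kappa$.

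## 3 Slow iterations

**Lemma 3.** *For $t\ge1$, any two prototypes are at least $3\eta^3$ apart.*

*Proof.* Suppose that two of them are closer. Their clusters lie on opposite sides of a hyperplane, and medians lie in convex hulls. Both prototypes are therefore within $3\eta^3$ of the hyperplane.

If one of them is at distance at least $\eta/3$ from all the vertices of its cluster $C$, then $\nabla f_C$ vanishes there. It is thus a convex combination of these vertices, with coefficients at least $w\eta/(6nR)$. All of them are then within $\eta$ of the hyperplane, so that $|C|<2m$.

In any case, then, each of the two prototypes is within $\eta/3$ of the median of at most $2m$ vertices of its own cluster. This contradicts Lemma 1(iv). □

**Lemma 4.** *Let $T\lesssim1$ be an integer. There is $N\lesssim\delta^{-6}$ such that every run of more than $N$ iterations contains consecutive iterations, which we renumber $0,\dots,T$, with the following properties. No prototype is discarded, the assignments $x_t$ are pairwise different, and $\|p_j^t-p_j^0\|\le\delta^3$ for all $j$ and $t$.*

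*Proof.* The value $\Phi_t\triangleq\sum_jf_{C_j^t}(p_j^t)$ lies in $[0,2nR]$, and depends only on $x_t$. Since ties are excluded by Lemma 1(iv), it decreases strictly whenever the assignment changes. Moreover,

$$\Phi_{t-1}-\Phi_t\ge\sum_j\big(f_{C_j^t}(p_j^{t-1})-\min f_{C_j^t}\big).$$

For $p\in B(0,R)$ and $|C|\ne2$, we have

$$\|p-\operatorname{med}C\|^2\lesssim f_C(p)-\min f_C. \tag{3}$$

This is clear if $|C|=1$. If $|C|\ge3$, some vertex of $C$ is at distance at least $\eta/4$ from the line through $p$ and $\operatorname{med}C$. Hence $f_C$ is strongly convex between these points, with modulus $\gtrsim1$. For $|C|=2$, projecting $p$ shows that (3) holds with the squared distance from $p$ to the line through the pair on the left.

Let $\epsilon\triangleq\delta^6M^{-e}$ for a sufficiently large $e=O(1)$. Cut the run into blocks of $(n+1)^2(T+2)$ iterations. At most $2nR/\epsilon+n+2$ blocks contain a decrease exceeding $\epsilon$, a discarded prototype, or an end of the run. In any other block, $\|p_j^t-p_j^{t-1}\|\lesssim\sqrt\epsilon$ whenever $|C_j^t|\ne2$.

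Let $t<t'$ be successive times in such a block at which cluster $j$ is a pair. Then $p_j^t$ is within $\lesssim\sqrt\epsilon$ of $p_j^{t'-1}$, and hence of the line through the new pair. By Lemma 1(ii) and (v), either the two pairs coincide, or $p_j^t$ is a vertex of the new one. If $p_j^{t'}\ne p_j^t$, the prototype has thus gone from a vertex to a strictly heavier vertex, or to a midpoint. This can happen at most $n$ times.

Call these times $t'$ exceptional, together with the first time at which cluster $j$ is a pair. At all other times the prototype moves by $\lesssim\sqrt\epsilon$. There are at most $n(n+1)$ exceptional times for all the clusters together, so some $T+1$ consecutive iterations avoid them. □

## 4 Disputed vertices

The next definition records what the data must look like for a stretch as in Lemma 4 to exist. We write $u_i(c)\triangleq(a_i-c)/\|a_i-c\|$.

**Definition 1.** A *configuration* consists of at most $n$ *centres* $c_j\in B(0,R)$, each with a non-empty set $\Xi_j\subset\{0,\pm1\}^n\setminus\{0\}$. Let $D_j$ be the union of the supports of the vectors in $\Xi_j$. We say that its elements *belong to* the centre $j$, and call $|D_j|$ the *size* of the centre. With $A\triangleq\bigcup_jD_j$ and the *radii* $r_i\triangleq\min_j\|a_i-c_j\|$, we require the following.

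i) The centres are at least $3\eta^3$ apart, and $r_i\ge\eta^3$ for $i\in A$.

ii) For $i\in D_j$, we have $\|a_i-c_j\|\le r_i+\delta/4$.

iii) Unless $c_j$ is within $\delta$ of a vertex,

$$\Big\|\sum_{i\in D_j}\xi_iw_iu_i(c_j)\Big\|\le\delta\quad\text{for all }\xi\in\Xi_j. \tag{4}$$

All the lemmas and theorems of this section hold, outside a negligible event, for all configurations simultaneously.

### 4.1 Types of centres

We give each centre the first of the following types that applies to it. It is

- *pinned*, if it is within $\delta$ of a vertex, whose index is then outside $A$;
- *heavy*, if $|D_j|\ge Lm$;
- *simple*, if $\Xi_j\subset\{\xi,-\xi\}$ for some $\xi$;
- a *crossing*, if $m=2$, the set $D_j$ consists of two disjoint pairs, and $c_j$ is within $\delta^{1/2}$ of the line through each pair.

**Lemma 5.** *Every centre has one of these types.*

*Proof.* The case $m=2$ is treated in Appendix B, so let $m\ge3$. A centre with no type has size below $Lm$, and has linearly independent $\xi,\xi'\in\Xi_j$. Describe $c_j$, $\xi$ and $\xi'$, and expose last two vertices on which $\xi$ and $\xi'$ have a non-zero minor. By (4), both must lie within $\lesssim\delta$ of known lines. The total is $M^{O(m)}\delta^{2(m-1)-m}\le(M^{O(1)}\delta^{1/3})^m$. □

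We denote the set of heavy centres by $H$. The following result is proved in Appendix A. The difficulty in it is that an index may belong to many centres.

**Theorem 2.** *We have $m|H|\le10|A|/L$.*

Next we collect some consequences of Definition 1. Let $j$ be simple. Its size is then at least two. Taking the inner product of the sum in (4) with $2(a_k-c_j)$ gives

$$\sum_{i\in D_j}\frac{\xi_iw_i}{r_i}\big(r_i^2+r_k^2-\|a_i-a_k\|^2\big)\approx0\qquad(k\in D_j). \tag{5}$$

Thus the radii in $D_j$, together with all its vertices but one, determine the squared distances from the remaining vertex to the others.

If the size is at most three, then (4) determines the angles between the $u_i(c_j)$. For distinct $i,k\in D_j$ we then have

$$\|a_i-a_k\|^2\approx r_i^2+r_k^2-2\beta r_ir_k, \tag{6}$$

where $\beta$ depends only on the weights and signs. For size two, $\beta=\pm1$, and $c_j$ is within $\lesssim\delta$ of the line through the two vertices.

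We call a simple centre *positive* if the non-zero entries of $\xi$ have the same sign. Convexity and (3) then yield

$$c_j\approx\operatorname{med}D_j\qquad\text{if }|D_j|\ge3. \tag{7}$$

*Remark 1.* The vertices common to two centres $j\ne j'$ lie within $\lesssim\delta$ of their bisecting hyperplane, whereas $c_j$ is at distance at least $\eta^3$ from it. Hence $c_j$ is not within $\delta^{1/2}$ of the convex hull of the common vertices, nor of a line through two of them.

### 4.2 Anchored indices

Centres that are not simple will be called *anchors*. An index is *anchored* if it belongs to an anchor.

**Lemma 6.** *Let $U\subset A$ consist of indices that are not anchored. Call a simple centre closed if each of its indices is anchored or in $U$. Let $A^*$ consist of the indices outside $U$ that belong to two anchors, or to a closed centre. Then*

$$|A^*|\le10^5\,(m|H|+|U|).$$

*Proof.* Let $Y$ consist of the heavy centres, and of the crossings that meet $A^*$. By Lemma 12 in Appendix B, there are at most $160(m|H|+|U|)$ such crossings. It therefore suffices to exclude $|A^*|>100(m|Y|+|U|)$.

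Describe the centres in $Y$, the set $U$, and the radii on $U$. There are at most $\delta^{-2(m|Y|+|U|)}$ possibilities. Expose the vertices outside $A^*$, which locates the pinned centres. Once an anchor $c$ of $i\in A^*$ has been named, $r_i\approx\|a_i-c\|$ is a known function of $a_i$.

Now go through the doubly anchored indices and the closed centres in some order. An index of $A^*$ is *new* for the first of these items that contains it. Items without new indices are skipped. For each remaining item we expose its $f\ge1$ new vertices, the last of which we call $b$. We claim that the item contributes a factor of at most $\delta^{f/24}$ to the total, its description included.

For a doubly anchored index, $b$ is within $\lesssim\delta$ of a known bisector, and the claim follows. For a closed centre of size $q<Lm$, there are three cases.

Suppose $f>2m$. Describe the centre, the new indices, and their anchors. Each new vertex is within $\lesssim\delta$ of a known bisector, so the factor is $M^{O(f)}\delta^{f-m}$.

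Suppose $q\le3$. Describe the indices, signs and anchors. Let $c$ be the anchor of $b$, and let $a_k$ be another vertex of the centre. By (6),

$$2\beta r_k\|b-c\|\approx\|b-c\|^2-\|b-a_k\|^2+r_k^2.$$

The right side is affine in $b$, with gradient of norm $2\|a_k-c\|\gtrsim1$. Lemma 2(i) gives a factor $\lesssim\delta^{1/4}$.

Suppose finally that $q\ge4$ and $f\le2m$. Set

$$k\triangleq\min\{q-2,\max\{2,\lfloor m/2\rfloor\}\},$$

so that $k\ge2$ and $k\ge\min\{q,m\}/3$. Hence $q\le3Lk$ and $f\le6k$. Describe the indices, signs and anchors, and also the radius of $b$. By (5), Lemma 1(ii) and Lemma 2(ii), the factor is $M^{O(k)}\delta^{k-1}\le\delta^{k/4}$.

This proves the claim. Summing over the numbers of new indices and over the cases, we obtain a total of at most $(M^{O(1)}\delta^{1/24-1/50})^{|A^*|}$. □

### 4.3 Overlaps of simple centres

**Lemma 7.** *The simple centres have the following properties.*

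i) *At most $32|A|/L$ indices belong to $L^2/3$ or more simple centres of size two.*

ii) *The positive centres with sizes in $[3,2L]$ have total size at most $2|A|$.*

iii) *Let $V$ be a set of simple centres of size greater than $2L$, with distinct sets $D_j$, such that no index belongs to three of them. Then at most $12|A|/L$ indices belong to two of them.*

*Proof.* (i) Call two indices neighbours if they form a simple centre of size two. By Remark 1, different centres give different pairs. For $Q\subset A$, let $E$ be the number of indices outside $Q$ with at least two neighbours in $Q$.

Describe $Q$ and its radii. If $b$ is one of the $E$ vertices, with neighbours $i,k\in Q$, then (6) gives

$$\|b-a_k\|^2\approx\big(\|b-a_i\|\pm r_i\pm r_k\big)^2.$$

Lemma 2(i) applies to this condition. The total is $\delta^{-2|Q|}(M^{O(1)}\delta^{1/4})^E$, so we may assume that always $E\le16|Q|$.

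Now include each index of $A$ in $Q$ independently with probability $1/L$. An index with $L^2/3$ neighbours is counted in $E$ with probability at least $1/2$. Taking expectations proves (i).

(ii) It suffices to show that such a centre $j$, of size $q$, shares at most one of its indices with the other such centres. Suppose that it shares two.

We can then find two indices $i,k\in D_j$ and a third vertex $b$ of $j$, such that each of $i$ and $k$ belongs to another such centre that omits $b$. Indeed, if one centre shares two indices with $j$, it omits some vertex of $j$, by (7) and Remark 1. Otherwise any third vertex will do.

Describe the indices of these centres, and expose $b$ last. By (7), the radii $r_i$ and $r_k$ are then known. If $m\ge4L$, describe the other $q-2$ radii in $D_j$ as well. By (5) and the second bound of Lemma 2(ii), the total is $\lesssim\delta^{(q-1)-(q-2)}=\delta$.

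If $m<4L$, the two radii place $c_j$ within $\lesssim\delta^{1/2}$ of a known, possibly degenerate, sphere of dimension $m-2$. Cover its possible positions by $\lesssim\delta^{-(m-2)/2}$ balls of radius $\delta^{1/2}$. For each ball, (4) places $b$ within $\lesssim\delta^{1/2}$ of a line. By (2), the total is $\lesssim\delta^{1/2}$.

(iii) Simple centres have size below $Lm$, so we may assume $m\ge3$. Regard $V$ as a multigraph whose edges are the shared indices. A component without an unshared index has at least three centres, since the sets $D_j$ are distinct. Delete a smallest centre from each such component. At least a third of the edges remain, and every component now has an unshared index.

Let $V'$ be the set of remaining centres, $A'$ the set of their indices, and $E$ the number of remaining edges. Thus $\sum_{j\in V'}|D_j|=|A'|+E$.

Removing a centre preserves the property that every component has an unshared index. By repeatedly removing a centre with an unshared index, we therefore obtain, in reverse, an ordering of $V'$ in which each centre has a vertex $b_j$ that belongs to no earlier centre.

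Describe the indices and signs, all the radii on $A'$, and the positions of the *big* centres, meaning those of size greater than $m/2$. Expose the vertices $b_j$ last, in order. We obtain the following bounds.

- A vertex that is not one of the $b_j$, and belongs to $e\le2$ big centres, has prescribed distances from them. By Lemma 2(ii), this has probability at most $(M^{O(1)}\delta)^e$.
- If $j$ is big, then (4) and the radius determine $b_j$ up to $\lesssim\delta$. The probability $(M^{O(1)}\delta)^m$ pays for the description of $c_j$, up to a factor $M^{O(|D_j|)}$.
- If $j$ is not big, then (5) and Lemma 2(ii) bound the probability for $b_j$ by $(M^{O(1)}\delta)^{|D_j|-1}$.

The vertices $b_j$ account for at most $2|V'|$ memberships of big centres. The total is hence at most $M^{O(|A'|)}\delta^{E-3|V'|}$, and we may assume that $E\le3|V'|+|A'|/L$. Since $|V'|\le|A|/L$, this gives $E\le4|A|/L$, and (iii) follows. □

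## 5 Periodicity and the proof of Theorem 1

Consider iterations $0,\dots,T$ as in Lemma 4. Set $c_j\triangleq p_j^0$, and let $\chi_j^t$ be the indicator vector of $C_j^t$. For positive integers $t_0$ and $P$, let $\Xi_j$ consist of the non-zero differences

$$\chi_j^t-\chi_j^{t'},\qquad t,t'\in[t_0,T],\quad t\equiv t'\pmod P.$$

The centres with $\Xi_j\ne\emptyset$ form a configuration. Indeed, Definition 1(ii) follows from Step 2 of the algorithm. Every $i\in A$ belongs to at least two centres, so (i) follows from Lemma 3. If $c_j$ is not within $\delta$ of a vertex, then $\nabla f_{C_j^t}(p_j^t)=0$ and $\|u_i(p_j^t)-u_i(c_j)\|\le2\delta^2$. Subtracting two such equations gives (iii).

The corresponding set $A=A(t_0,P)$ consists of those $i$ for which $t\mapsto x_t(i)$ is not $P$-periodic on $[t_0,T]$.

**Lemma 8.** *Let $\ell\triangleq L^2$. If $t_0+\ell P\le T$, then*

$$|A(t_0+\ell P,\ \ell!\,P)|\le\tfrac12|A(t_0,P)|.$$

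*Proof.* All types of centres refer to the configuration of $(t_0,P)$. We first show that an index $i\in A$ that is not anchored evolves autonomously: for $t\equiv t'\pmod P$ in $[t_0,T-1]$,

$$x_t(i)=x_{t'}(i)\quad\Longrightarrow\quad x_{t+1}(i)=x_{t'+1}(i). \tag{8}$$

Suppose that $j=x_{t+1}(i)$ and $j'=x_{t'+1}(i)$ differ. Then $i$ belongs to both centres, so both are simple. The vector $\chi_j^t-\chi_j^{t'}$ vanishes at $i\in D_j$, and is therefore zero. Hence $p_j^t=p_j^{t'}$, and likewise for $j'$. Step 2 would then make the same choice between $j$ and $j'$ at both times. This proves (8).

Write $y_k(i)\triangleq x_{t_0+kP}(i)$ for $k=1,\dots,\ell$. Let $U$ consist of the indices $i\in A$ that are not anchored, and for which these $\ell$ values are distinct. By (8), the assignment of every other index that is not anchored is $\ell!\,P$-periodic from the time $t_0+\ell P$ on. The same then holds for the whole cluster of a simple centre to which such an index belongs.

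Apply Lemma 6 with this set $U$. An index of $A(t_0+\ell P,\ell!\,P)$ belongs to two centres whose clusters are not periodic in this sense. Each of the two is thus an anchor or closed. Consequently,

$$A(t_0+\ell P,\ell!\,P)\subset A^*\cup U. \tag{9}$$

It remains to bound $|U|$. Let $V_k\triangleq\{y_k(i)\mid i\in U\}$. A centre $j\in V_k$ is simple. Its cluster has one value at the $k$th of our $\ell$ times, and a single different value at all the others. An index of $D_j$ is therefore either in this cluster at the $k$th time only, or at all the times except the $k$th.

In the latter case we call the index *negative* for $j$. Such an index is not in $U$, and it is negative for only one centre. A centre without negative indices is positive.

For each $i\in U$, at least $\ell/3$ of the centres $y_k(i)$ have their size in one and the same of the ranges $\{2\}$, $[3,2L]$ and $(2L,\infty)$. We count the three cases separately.

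The first case occurs for at most $32|A|/L$ indices, by Lemma 7(i).

In the second range, at most $|A|$ centres of $\bigcup_kV_k$ are not positive. By Lemma 7(ii), the centres in this range thus have total size at most $4L|A|$. The second case therefore occurs for at most $12|A|/L$ indices.

For the third case, fix $k\ne k'$, and let $V$ consist of the centres in $V_k\cup V_{k'}$ of size greater than $2L$. An index $i$ can belong only to the members $y_k(i)$ and $y_{k'}(i)$ of $V$. To apply Lemma 7(iii), we must check that $D_j\ne D_{j'}$ for distinct $j,j'\in V$. Suppose that equality holds, with $j\in V_k$.

If $j'\in V_k$, then an index $i\in U$ with $y_k(i)=j$ is negative for $j'$, which is impossible. If $j'\in V_{k'}$, then an index that is negative for one of the two centres is also negative for the other. Hence both are positive, and (7) contradicts their separation.

Thus at most $12|A|/L$ indices belong to two members of $V$. An index of the third case does so for at least a tenth of the pairs $\{k,k'\}$. There are therefore at most $120|A|/L$ such indices.

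Altogether $|U|\le164|A|/L$. Theorem 2 and Lemma 6 now give

$$|A^*|+|U|\le(174\cdot10^5+164)|A|/L\le|A|/2,$$

and the claim follows from (9). □

*Proof of Theorem 1.* Let $h\triangleq\lfloor\log_2n\rfloor+1$ and $T\triangleq3(\ell!)^h$, so that $T\lesssim1$. Suppose that a run has more than the $N$ iterations of Lemma 4.

Starting from $t_0=P=1$, apply Lemma 8 $h$ times. We arrive at $P=(\ell!)^h$ and $t_0\le2P$ with $A(t_0,P)=\emptyset$. Then $x_{t_0}=x_{t_0+P}$, although the assignments in Lemma 4 are pairwise different. Every run therefore has at most $N\le M^{24\kappa+O(1)}$ iterations. □

## 6 Final remarks

Without perturbation, Algorithm 1 can imitate K-means. Replace each point $a$ of a planar data set by the two points $(a,\pm h)\in\mathbb R^3$. The spatial median of a union of such pairs lies in the original plane, and tends to the mean as $h\to\infty$. Every run of K-means without ties or empty clusters is thus reproduced for large $h$; cf. the exponentially long runs in [14].

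Theorem 1 is a qualitative statement, as the exponent produced by our proof is enormous. Unlike the theorem of [1], it bounds the number of iterations with high probability, and does not yield a polynomial bound on the expectation.

We have also assumed exact medians and complete data. In the single-step method of [13], a prototype is not a function of its cluster, so the argument for (8) does not apply. The smoothed complexity of that method, and the case of incomplete data, are left open.

## A The number of heavy centres

In this appendix we prove Theorem 2. A heavy centre lies near many of the spheres $\|\cdot-a_i\|=r_i$, whose midpoints are random but whose radii are arbitrary. Counting such points resembles bounding the list size of a random linear code, cf. [10], although we use no results from that theory.

### A.1 The cost of describing a point

Fix a $\delta/4$-net $\Gamma\subset B(0,R)$ with $|\Gamma|\le\tau^{-5m}$. Set $\Lambda\triangleq\lceil L\log M\rceil$. For an index set $Q$, equipped with radii $\rho_i\in\delta\mathbb Z\cap[0,3R]$, and for $c\in\Gamma$, write

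$$I_Q(c,t)\triangleq\{i\in Q\mid\big|\|a_i-c\|-\rho_i\big|\le t\}.$$

Let $Z(Q,0)\triangleq\Gamma$, and for integers $1\le\theta\le n$, let

$$Z(Q,\theta)\triangleq\{c\in\Gamma\mid|I_Q(c,\delta)|\ge\theta,\ |I_Q(c,2\tau)|\le\Lambda m\}.$$

For $k\in\{1,2,3\}$, let $N_k(Q,\theta)$ be the largest cardinality of a $\tau^k$-separated subset of $Z(Q,\theta)$. We select one such subset by a fixed rule. It is a $\tau^k$-net of $Z(Q,\theta)$, and depends only on the vertices and radii in $Q$.

By Lemma 1(iii), two points $c$ whose sets $I_Q(c,\delta)$ share $2m$ indices are within $\lesssim\delta$ of each other, and hence closer than $\tau^3$. Therefore

$$N_k(Q,\theta)\le\binom{|Q|}{2m}\qquad(\theta\ge2m). \tag{10}$$

Finally, we define

$$\operatorname{cost}_k(c,Q)\triangleq\min_{\theta:\ c\in Z(Q,\theta)}\frac{\log N_k(Q,\theta)}{\kappa\log M}\le5m.$$

**Lemma 9.** *Outside a negligible event, the following holds for all $k$, all $Q$ with its radii, and all $Y\subset\Gamma$. Let $E$ be the number of $i\notin Q$ for which $a_i$ is equidistant, up to $4\tau^k$, from two points of $Y$ that are at least $\eta^3\tau^{k-1}$ apart. Then*

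$$E\le10|Q|+2\sum_{c\in Y}\operatorname{cost}_k(c,Q).$$

*Proof.* In a counterexample we may assume $|Y|\le2E$. For given $|Q|$, there are at most $\tau^{-5|Q|}$ choices of $Q$ and its radii. Expose the vertices of $Q$, which fixes the nets.

For each $c\in Y$, name the minimising $\theta$, and a point of the corresponding net within $\tau^k$ of $c$. For given values of $\theta$, there are $\tau^{-\sum\operatorname{cost}_k(c,Q)}$ choices of these points. Name also the $E$ indices, and two points for each. Each of the $E$ vertices is now confined to a slab of width $\lesssim\tau$.

In a counterexample, $5|Q|+\sum\operatorname{cost}_k(c,Q)<E/2$. The total is therefore at most $(M^{O(1)}\tau^{1/2})^E$. □

The rest of the argument is deterministic. Fix a configuration, and round its radii to the nearest $\rho_i\in\delta\mathbb Z$. Round its heavy centres to points of $\Gamma$. These points are $\eta^3$-separated, and satisfy $|I_A(c,\delta)|\ge Lm$.

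### A.2 Even families

A *$k$-family* is a non-empty, $\eta^3\tau^{k-1}$-separated set $F\subset\Gamma$, together with non-empty sets $S_c\subset I_A(c,2\tau^k)$ for $c\in F$. We write $S\triangleq\bigcup_cS_c$. For $G>0$, the family is *$G$-even* if every $i\in S$ lies in at least $\max\{2,G|F|/|S|\}$ of the sets $S_c$.

**Lemma 10.** *In a $G$-even $k$-family, there are $Q\subset S$ and $c\in F$ with*

$$\operatorname{cost}_k(c,Q)\ge10^{-4}\big(G+|S_c\setminus Q|\big).$$

*Proof.* Let $\pi_i$ be the fraction of the sets that contain $i$. Renumber $S$ as $1,\dots,|S|$ so that $\pi_i$ is non-increasing. Set $b_j\triangleq100^{-j}|S|$ and $g_j\triangleq\sum_{i>b_j}\pi_i$. Then $g_0=0$ and $g_1\ge0.99G$.

Let $j\ge1$ be the first index with $g_{j+1}\le2g_j$, so that $g_j-g_{j-1}\ge g_j/2$. For $e\triangleq\lfloor b_j\rfloor+1$, it follows that

$$\pi_e\ge\frac{g_j}{2b_{j-1}}\ge\frac{g_j}{200e}.$$

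Take $Q\triangleq\{i\mid i\le b_{j+1}\}$, so that $|Q|\le e/100$. Include each $c\in F$ in $Y$ independently with probability $2/(\pi_e|F|)\le1$. Every $i\le e$ then lies in at least two selected sets with probability at least $1/2$.

Let $\bar z$ be the average of $\operatorname{cost}_k(c,Q)$ over $F$. Taking expectations in Lemma 9 gives

$$\tfrac12(e-|Q|)\le10|Q|+4\bar z/\pi_e,$$

whence $\bar z\ge g_j/2100$. On the other hand, the average of $G+|S_c\setminus Q|$ is $G+g_{j+1}\le4g_j$. □

**Lemma 11.** *Let a $k$-family have $|S_c|=\theta\ge4m$ for all $c$. Suppose that $0<G\le\theta/(4\log(|S|/m))$ and $|F|\ge2|S|/G$. By deleting members and indices, we can then obtain a $G$-even $k$-family whose sets have at least $\theta/2$ elements.*

*Proof.* Throughout, $|F|$ denotes the original cardinality. When $b$ indices remain, delete one that lies in fewer than $G|F|/b$ of the remaining sets, if there is one. Delete a member as soon as its set has fewer than $\theta/2$ elements.

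As long as at least $m$ indices remain, the deleted indices have removed at most $G|F|\log(|S|/m)\le\theta|F|/4$ elements from the sets. At least half of the members therefore survive. Their sets have more than $m$ elements, so the process stops before only $m$ indices remain. The result is $G$-even, because $G|F|/b\ge2$. □

### A.3 Proof of Theorem 2

We may assume that there is a heavy centre. Set $\theta_0\triangleq Lm/8$.

*Step 1: At most $8|A|/(Lm)$ heavy centres satisfy $|I_A(c,2\tau)|>\Lambda m$.*

Otherwise we apply Lemma 11 to them, with $k=1$, $\theta=\Lambda m$ and $G=Lm/4$. Lemma 10 then gives $5m\ge10^{-4}Lm/4$, which is false.

*Step 2: For $Q\subset A$ and $\theta\ge\theta_0$, we have $N_2(Q,\theta)\le M^2N_1(Q,\theta)$.*

It suffices to bound by $M^2$ the cardinality of a $\tau^2$-separated set $F\subset Z(Q,\theta)$ lying within $\tau$ of one point $z\in Z(Q,\theta)$. Choose sets $S_c\subset I_Q(c,\delta)$ of $\theta_0$ elements. This gives a $3$-family with $S\subset I_Q(z,2\tau)$, so that $|S|\le\Lambda m$.

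Let $G\triangleq\theta_0/(4\log\Lambda)$. If $|F|>M^2$, then $|F|\ge2|S|/G$. Lemma 11 then provides a $G$-even family, and Lemma 10 provides a member $c$ of it and a set $Q'\subset S$.

If $|S_c\cap Q'|\ge2m$, then $c\in Z(Q',2m)$. For large $\kappa$, (10) gives

$$\operatorname{cost}_3(c,Q')\le\frac{2m\log(2\Lambda)}{\kappa\log M}<10^{-4}G.$$

Otherwise $|S_c\setminus Q'|\ge\theta_0/4$, and the cost is at most $5m<10^{-4}|S_c\setminus Q'|$. Both cases contradict Lemma 10.

*Step 3: For $Q\subset A$, we have $N_1(Q,3\theta_0)\le|Q|^2$.*

For $\theta\ge\theta_0$, let $d(\theta)$ be the least $d\ge0$ such that $N_1(Q,\theta)\le|Q|^d$ for all non-empty $Q\subset A$. By (10), $d(\theta)\le2m$.

Suppose that $d(3\theta_0)>2$. Among the $\theta\ge\theta_0$ with $d(\theta)>2$, choose one that maximises $d(\theta)+\theta$, and write $d\triangleq d(\theta)$. Then $\theta\ge2\theta_0$, and

$$d(\theta-g)\le d+g\qquad(0\le g\le\theta_0). \tag{11}$$

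Choose $S\subset A$ and a $\tau$-separated set $F\subset Z(S,\theta)$ with $|F|=|S|^d$. Choose also sets $S_c\subset I_S(c,\delta)$ of $\theta$ elements. The members whose sets omit a given $i\in S$ lie in $Z(S\setminus\{i\},\theta)$, so there are at most $(|S|-1)^d$ of them. As $d\le2m\le|S|$, the index $i$ lies in at least $d|F|/(2|S|)\ge2$ sets.

We thus have a $G$-even $2$-family, with $G=d/2\ge1$. Let $Q$ and $c$ be given by Lemma 10, and set $g\triangleq|S_c\setminus Q|$. If $g\le\theta_0$, then $c\in Z(Q,\theta-g)$. Step 2 and (11) give

$$\operatorname{cost}_2(c,Q)\le(2+d+g)/\kappa\le4(G+g)/\kappa.$$

If $g>\theta_0$, the cost is at most $5m<10^{-4}g$. For large $\kappa$, both cases contradict Lemma 10.

*Step 4: At most $2|A|/(Lm)$ heavy centres satisfy $|I_A(c,2\tau)|\le\Lambda m$.*

Choose for each of them a subset of $I_A(c,\delta)$ with $Lm$ elements. Suppose that in some non-empty subfamily, every member shares at least $Lm/2$ of its indices with other members. Take a minimal such subfamily $F$, and let $S_c$ be the set of shared indices of $c$.

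By minimality, each $S_c$ contains an index that lies in exactly two sets. Hence $|F|\le2|S|$, and we have a $1$-even $1$-family. Let $Q$ and $c$ be given by Lemma 10.

If $|S_c\cap Q|\ge3\theta_0$, Step 3 gives $\operatorname{cost}_1(c,Q)\le2/\kappa$. Otherwise $|S_c\setminus Q|>\theta_0$, while the cost is at most $5m$. Both cases again contradict Lemma 10.

We can therefore remove the centres one at a time, each having more than $Lm/2$ indices that none of the remaining ones has. This proves the claim of Step 4. Together with Step 1, it proves Theorem 2. □

## B Crossings in the plane

Throughout this appendix, $m=2$.

*Proof of Lemma 5 for $m=2$.* Let $j$ be neither pinned, heavy, nor simple. Choose fewer than $2L$ vectors of $\Xi_j$ whose supports cover $D_j$, and add them with coefficients $1,3,9,\dots$. The result $\xi'$ has support $D_j$, and bounded integer entries. Some $\xi\in\Xi_j$ is not proportional to it.

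Partition $D_j$ into classes according to the value of $\xi_i/\xi_i'$. There are at least two classes. For each of them, some bounded integer combination $\zeta$ of $\xi$ and $\xi'$ vanishes within $D_j$ exactly on that class, and satisfies

$$\sum_{i\in D_j}\zeta_iw_iu_i(c_j)\approx0. \tag{12}$$

In particular, at least two indices lie outside each class.

Call $i$ and $k$ transversal if $|\det(u_i(c_j),u_k(c_j))|\ge\eta/(8R)$. By Lemma 1(ii), any three indices of $D_j$ include a transversal pair. We show that a transversal pair outside one class is a negligible event.

Describe $c_j$, $\xi$ and $\xi'$. Expose all the other vertices first, then the pair, and finally one vertex of the class. Within $B(0,R)$, the polar angles of the pair about the described centre have densities $\lesssim1$. The map from these two angles to the sum in (12) is at most two-to-one on the relevant region, and has Jacobian $\gtrsim1$ there. Hence (12) has probability $\lesssim\delta^2$. The corresponding equation for $\xi'$ confines the last vertex to within $\lesssim\delta$ of a line. The total is $\lesssim\delta^{3-2}$.

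Exactly two indices therefore lie outside each class. Three singleton classes would give three indices without a transversal pair. The only remaining possibility is two classes of two indices each, and (12) then shows that $j$ is a crossing. □

**Lemma 12.** *In the setting of Lemma 6, outside a negligible event, at most $160(2|H|+|U|)$ crossings meet $A^*$.*

*Proof.* By Lemma 1(v), the four vertices of a crossing determine its position, and hence their radii, up to $\lesssim\delta^{1/2}$.

We will use the following constraint. Let $\{i,i'\}$ be one of the pairs of a crossing $j$. Suppose that its three vertices other than $a_{i'}$ have been exposed, and that $r_i$ is known up to $\lesssim\delta^{1/4}$. Intersecting a circle about $a_i$ with the line through the other pair locates $c_j$ up to two choices and an error $\lesssim\delta^{1/8}$. Since $a_{i'}$ is nearly collinear with $a_i$ and $c_j$, it is confined to a set of Gaussian measure $\lesssim\delta^{1/8}$.

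Suppose that $i$ also belongs to another crossing. By Remark 1, $i'$ does not. That crossing thus determines $r_i$ without $a_{i'}$, and the total is $\lesssim\delta^{1/8}$. We may hence assume that the crossings have disjoint index sets.

Now describe the heavy centres, the set $U$, and the radii on $U$. Let the crossing $j$ contain $i\in A^*$. If $i$ belongs to a second anchor, that anchor is heavy or pinned, and it determines $r_i$.

Otherwise $i$ belongs to a closed centre $j'$. The set $D_j\cap D_{j'}$ has at most two elements, since no three vertices are near a line. By Remark 1, it has only one if $|D_{j'}|=2$. We can therefore choose one index of $D_{j'}\setminus D_j$ if $|D_{j'}|\le3$, and two if $|D_{j'}|\ge4$.

The radius of each chosen index is determined, up to $\lesssim\delta^{1/2}$, by its vertex together with the description, a pinned centre, or the vertices of another crossing. If $|D_{j'}|\le3$, we solve the quadratic equation (6) for $r_i$. If $|D_{j'}|\ge4$, we locate $c_{j'}$ by intersecting two circles. In either case $r_i$ is known up to two choices and an error $\lesssim\delta^{1/4}$, without the use of $a_{i'}$.

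Each of the $X$ crossings that meet $A^*$ thus gives a constraint on one of its own vertices, and this constraint involves at most two other crossings. A directed graph with out-degrees at most two has an independent set containing a fifth of its nodes. We take such a set of crossings, and expose their constrained vertices last. The total is at most

$$\delta^{-2(2|H|+|U|)}\big(M^{O(1)}\delta^{1/8}\big)^{X/5},$$

which is at most $(M^{O(1)}\delta^{1/80})^X$ when $X>160(2|H|+|U|)$. □
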